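\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\cavg}{c_{\mathrm{avg}}}
\newcommand{\sav}{\mathrm{SAV}}
\newcommand{\pigreedy}{\pi_{\mathrm{greedy}}}
\newcommand{\sub}{\preccurlyeq}

\title{A Short Proof of the Round Bound\\ for Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that selects $k$ out of $n$ stochastic items can learn from each outcome before its next choice, but then it must wait $k$ times. Esfandiari, Karbasi and Mirrokni proved that, for an adaptive monotone and adaptive submodular utility, $O_\eps(\log n\log k)$ rounds of observation suffice for a $1-1/\ee-\eps$ approximation of the best sequential policy. We give a short, self-contained proof of this theorem for their policy. The main step bounds the $r$-th power of the largest marginal benefit by a sum of products taken over $r$ consecutive rounds. This controls its expectation directly, with no level sets, failure probabilities or union bounds. We also obtain their cost bounds for minimum cost coverage from one telescoping sum. Finally, the same product argument shows that a modified policy needs only $O_\eps(\log n)$ rounds, which matches their lower bound.
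\end{abstract}

\section{Introduction}

In adaptive stochastic optimization we select items, such as medical tests or data points to label, and each selection reveals an outcome that can guide the later ones. Waiting for an outcome is often the slow step. A \emph{semi adaptive} policy therefore selects a whole batch of items before it looks at their outcomes. Esfandiari, Karbasi and Mirrokni \cite{EKM} showed that under adaptive submodularity, polylogarithmically many batches nearly recover the guarantee of the sequential greedy policy, even when the outcomes are correlated. The purpose of this paper is to give a simpler proof of that fact. We first fix the model and then list the results.

\subsection{Notations}

Let $E$ be a set of $n\ge2$ items and let $\Omega$ be a finite set of outcomes. The \emph{realization} $\Phi:E\to\Omega$ is drawn from a known prior $p$. A \emph{partial realization} $\psi$ is the restriction of a realization of positive probability to a subset of $E$, viewed as a set of item--outcome pairs. We write $\psi\sub\psi'$ if $\psi'$ extends $\psi$, and abbreviate $\E[\,\cdot\mid\psi\sub\Phi]$ to $\E[\,\cdot\mid\psi]$. Given a utility $f(\psi)\ge0$, put
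\[
\Delta(e|\psi)=\E\big[f(\psi\cup\{(e,\Phi(e))\})-f(\psi)\mid\psi\big],
\qquad
M(\psi)=\max_{e\in E}\Delta(e|\psi).
\]
An item that already appears in $\psi$ has marginal benefit $\Delta(e|\psi)=0$. Throughout, $f$ is \emph{adaptive monotone} and \emph{adaptive submodular} \cite{GK}, that is,\footnote{Sections~\ref{sec:opt} and~\ref{sec:max} apply unchanged to utilities $f(S,\Phi)$ that also depend on unobserved outcomes. Read $f(\psi)$ as $f(S,\Phi)$, where $S$ is the domain of $\psi$.}
\begin{equation}\label{eq:as}
0\le\Delta(e|\psi')\le\Delta(e|\psi)\qquad\text{for all }e\in E\text{ and all }\psi\sub\psi'.
\end{equation}

A \emph{policy} $\pi$ uses the outcomes it has observed to choose its next item or to stop. Its expected final utility is $\favg(\pi)$, and its expected number of selections is $\cavg(\pi)$. The policy $\pi_{[\ell]}$ is $\pi$ stopped after $\ell$ selections. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch. The sequential greedy policy $\pigreedy$, having observed $\psi$, selects a new item of marginal benefit $M(\psi)$. All our policies are deterministic, except possibly the benchmark $\pi^*$.

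We use the following observation freely. Suppose that a deterministic policy has reached some point of its run, and that $\psi$ lists the outcomes of the items selected so far. Every realization that extends $\psi$ leads to this same point. Conditioning on the run so far is thus conditioning on $\psi\sub\Phi$, and the next item $e$ has conditional expected gain $\Delta(e|\psi)$. In particular, prolonging a policy never decreases $\favg$.

\subsection{Problem Formulation}

In \emph{adaptive stochastic submodular maximization} we maximize $\favg(\pi)$ over policies that select at most $k$ items. In \emph{adaptive stochastic minimum cost coverage} we minimize $\cavg(\pi)$ over policies that always reach a given utility $Q$. In both problems, a semi adaptive policy sees outcomes only when it makes a \emph{batch query}, or \emph{round}, which reveals the outcomes of all items selected so far. The benchmark $\pi^*$ sees each outcome at once. As in \cite{EKM}, we count batch queries and allow policies to evaluate expectations under the posterior.

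\subsection{Our Contributions}

Statement numbers in \cite{EKM} refer to its arXiv version.
\begin{itemize}
\item We reprove the main theorem of \cite{EKM} (their Theorem~8): with $\ell$ selections and $O_\eps(\log n\log\ell)$ rounds, their semi adaptive greedy policy obtains a fraction $1-\ee^{-\ell/k}-3\eps$ of the value of any policy with $k$ selections. Our Theorem~\ref{thm:main} gives the larger fraction $(1-\eps)^2(1-\ee^{-\ell/k})$. The whole proof is in Sections~\ref{sec:opt} and~\ref{sec:max}, and its new step is Lemma~\ref{lem:decay}.
\item We reprove their sequential and semi adaptive coverage results (their Theorems~2, 10, 11 and Corollary~3) in Section~\ref{sec:cover}. In particular, $\cavg(\pigreedy)\le\cavg(\pi^*)\ln(nQ/\eta)+1$, where $\eta$ is the gap below $Q$ in the values of $f$. Their bound has $\cavg(\pi^*)+1$ in front of the logarithm.
\item In Section~\ref{sec:tight} we change the rule for ending a batch and remove the factor $\log k$ from the number of rounds. To our knowledge this bound is new.
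\end{itemize}

\section{Related Work}

Golovin and Krause \cite{GK} introduced adaptive submodularity and extended the greedy analysis of Nemhauser, Wolsey and Fisher \cite{NWF} to policies. Our Lemmas~\ref{lem:opt} and~\ref{lem:perf} are this standard analysis, as adapted in \cite{EKM}. We include their proofs and claim no new idea in them.

The semi adaptive greedy policy is due to \cite{EKM}. So is the plan of showing, from the one-round inequality \eqref{eq:round} below, that the largest marginal benefit shrinks every $O_\eps(\log n)$ rounds. Their proof follows the set of items whose marginal benefit exceeds a threshold. It applies Markov's inequality to each item and again to the size of the set, takes a union bound over phases with a tuned failure probability, and accounts for the utility lost on failure. We replace all of these steps by one pointwise inequality and Jensen's inequality. Bounding a maximum by a sum of high powers is a standard device. What makes it work here is that each factor of the power can be assigned to a different round. We know of no earlier simplification of their proof.

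Tang and Yuan \cite{TY} study batched policies for non-monotone utilities and bound the number of rounds under a further assumption. For deterministic submodular functions, $O_\eps(\log n)$ rounds of value queries suffice \cite{BRS,EN,FMZ}. Section~\ref{sec:tight} borrows from that literature the idea of comparing gains with a $1/k$ share of the optimum.

For coverage, the idea of cutting the greedy policy at a common threshold on all branches comes from \cite{EKM}, and Weitzman and Sabato \cite{WS} developed it further. Both papers use random tie breaking to give the truncated policies integer expected costs. We instead add one node of the decision tree at a time, so that the classical accounting for set cover (see Wolsey \cite{W}) applies directly. Al-Thani, Cui and Nagarajan \cite{ACN} prove the incomparable ratio $4(1+\ln(Q/\eta))$ for pointwise monotone utilities. The ratio $1+\ln(Q/\eta)$ holds for independent outcomes \cite{HKP}, but can fail for correlated outcomes and general costs \cite{HN}.

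\section{Greedy Versus Optimum}\label{sec:opt}

One inequality relates any policy to the benchmark.

\begin{lemma}\label{lem:opt}
Let $\Psi$ be the partial realization of the items selected by a policy $\pi$, and let $K$ be the number of items selected by a policy $\pi^*$. Then
\[
\favg(\pi^*)\le\favg(\pi)+\E[K\,M(\Psi)].
\]
\end{lemma}

\begin{proof}
We may fix the random bits of $\pi^*$. The policies $\pi^*@\pi$ and $\pi@\pi^*$ select the same set, so $\favg(\pi^*)\le\favg(\pi^*@\pi)=\favg(\pi@\pi^*)$. In $\pi@\pi^*$, the $j$-th selection of $\pi^*$ is made when $K\ge j$, an event decided by the earlier outcomes. These outcomes extend $\Psi$, so by \eqref{eq:as} the conditional expected gain of that selection is at most $M(\Psi)$. Hence
\[
\favg(\pi@\pi^*)-\favg(\pi)\le\sum_{j\ge1}\E[\mathbf 1_{K\ge j}\,M(\Psi)]=\E[K\,M(\Psi)].\qedhere
\]
\end{proof}

\section{Semi Adaptive Stochastic Submodular Maximization}\label{sec:max}

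We recall the policy of \cite{EKM}. Fix $\eps\in(0,1)$. The state consists of the set $A$ of selected items and the outcomes $\psi'$ queried so far. Let $\Psi$ be the restriction of $\Phi$ to $A$, part of which is still unknown. The \emph{semi adaptive value} of an item is
\[
\sav(e)=\E[\Delta(e|\Psi)\mid\psi'],
\]
which is the expected gain of selecting $e$ next, given $\psi'$. The policy keeps selecting as long as
\begin{equation}\label{eq:test}
\max_{e\in E}\sav(e)\ \ge\ (1-\eps)\,\E[M(\Psi)\mid\psi'].
\end{equation}
In the language of \cite{EKM}, this says that the \emph{information gap} is at least $1-\eps$.

\begin{algorithm}[H]
\caption{The semi adaptive greedy policy $\pi$ of \cite{EKM}}\label{alg}
\begin{algorithmic}[1]
\State $A\gets\emptyset$, $\psi'\gets\emptyset$
\While{$A\ne E$}
\While{$A\ne E$ and \eqref{eq:test} holds}
\State add to $A$ an item $e\notin A$ that maximizes $\sav(e)$
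\EndWhile
\State query the batch: $\psi'\gets\Psi$
\EndWhile
\end{algorithmic}
\end{algorithm}

At the start of a batch we have $\Psi=\psi'$, so \eqref{eq:test} holds and no batch is empty. Budgets are imposed by truncation: $\pi^T_{[\ell]}$ stops after $\ell$ selections or $T$ queries, whichever comes first.

\subsection{Performance}

We first use the fact that \eqref{eq:test} holds at each selection.

\begin{lemma}\label{lem:perf}
If $\pi^*$ selects at most $k$ items, then $\favg(\pi_{[\ell]})\ge(1-\eps)(1-\ee^{-\ell/k})\favg(\pi^*)$ for every $\ell\ge1$.
\end{lemma}

\begin{proof}
Let $\Psi_i$ be the partial realization of the items selected by $\pi_{[i]}$, and let $g_i=\favg(\pi^*)-\favg(\pi_{[i]})$. Average \eqref{eq:test} over the state in which selection $i+1$ is made, and then apply Lemma~\ref{lem:opt}. This gives
\[
g_i-g_{i+1}\ \ge\ (1-\eps)\,\E[M(\Psi_i)]\ \ge\ \frac{1-\eps}{k}\,g_i .
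\]
(For $i\ge n$ the first inequality reads $0\ge0$.) Thus $g_\ell\le(1-\frac{1-\eps}{k})^\ell g_0\le\ee^{-(1-\eps)\ell/k}\favg(\pi^*)$. Finally, $1-\ee^{-(1-\eps)x}\ge(1-\eps)(1-\ee^{-x})$ by concavity.
\end{proof}

\subsection{Query Complexity}

We now use the fact that \eqref{eq:test} fails at each query, unless $A=E$. Let $\Psi'_t$ be the outcomes known after $t$ queries of $\pi$, keeping the last value once $\pi$ has stopped. Note that $\Psi'_t$ determines $\Psi'_0,\dots,\Psi'_{t-1}$ and the next batch. Put
\[
X_t(e)=\Delta(e|\Psi'_t),\qquad M_t=\max_{e\in E}X_t(e).
\]
By \eqref{eq:as}, these quantities are nonnegative and nonincreasing in $t$. For every $t$ and $e$ we have
\begin{equation}\label{eq:round}
\E[X_{t+1}(e)\mid\Psi'_t]\le(1-\eps)M_t .
\end{equation}
Indeed, if all items are selected by the end of batch $t+1$, the left side is zero. Otherwise it equals $\sav(e)$ at the moment when \eqref{eq:test} fails, and at that moment $M(\Psi)\le M_t$.

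The next lemma is the heart of the proof. From now on, let $r=\lceil 2\eps^{-1}\ln n\rceil$.

\begin{lemma}\label{lem:decay}
For every integer $j\ge0$ we have $\E[M_{jr}]\le\ee^{-\eps j/2}M_0$.
\end{lemma}

\begin{proof}
The best item after round $t+r$ was worth at least $M_{t+r}$ after every earlier round. Therefore
\begin{equation}\label{eq:product}
M_{t+r}^{\,r}\ \le\ \sum_{e\in E}X_{t+1}(e)\,X_{t+2}(e)\cdots X_{t+r}(e).
\end{equation}
By \eqref{eq:round}, each factor has expectation at most $(1-\eps)M_t$ given the rounds before it. Averaging out the factors from last to first gives $\E[M_{t+r}^{\,r}\mid\Psi'_t]\le n(1-\eps)^rM_t^{\,r}$. By Jensen's inequality and $n^{1/r}\le\ee^{\eps/2}$,
\[
\E[M_{t+r}\mid\Psi'_t]\le n^{1/r}(1-\eps)M_t\le\ee^{-\eps/2}M_t .
\]
Take expectations and apply this with $t=0,r,\dots,(j-1)r$.
\end{proof}

The main theorem follows.

\begin{theorem}\label{thm:main}
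Let $\pi$ be the semi adaptive greedy policy, let $\ell$ be a positive integer, and let
\[
T=\lceil 2\eps^{-1}\ln n\rceil\cdot\lceil 2\eps^{-1}\ln(\ell/\eps)\rceil .
\]
For every policy $\pi^*$ that selects at most $k$ items,
\[
\favg(\pi^T_{[\ell]})\ \ge\ (1-\eps)^2\big(1-\ee^{-\ell/k}\big)\favg(\pi^*)\ \ge\ \big(1-\ee^{-\ell/k}-2\eps\big)\favg(\pi^*).
\]
\end{theorem}

\begin{proof}
The policy $\pi_{[\ell]}$ makes at most $\ell$ selections after query $T$, and each has conditional expected gain at most $M_T$. Its first selection has expected gain $M_0$, so $M_0\le\favg(\pi_{[\ell]})$. By Lemma~\ref{lem:decay},
\[
\favg(\pi_{[\ell]})-\favg(\pi^T_{[\ell]})\ \le\ \ell\,\E[M_T]\ \le\ \eps M_0\ \le\ \eps\favg(\pi_{[\ell]}).
\]
Now apply Lemma~\ref{lem:perf}.
\end{proof}

\section{Adaptive and Semi Adaptive Minimum Cost Coverage}\label{sec:cover}

In this section we make the assumptions of \cite{EKM}. There is a value $\eta\in(0,Q]$ such that each $f(\psi)$ is either equal to $Q$ or at most $Q-\eta$, and $\pi^*$ is a policy that always reaches $Q$. Write $c^*=\cavg(\pi^*)$.

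Prolonging $\pi^*$ to all of $E$ does not decrease $\favg$, so $f(\Phi)=Q$ with probability one. Starting from $\psi$, selecting all remaining items therefore gains exactly $Q-f(\psi)$, and by \eqref{eq:as} it gains at most $nM(\psi)$ in expectation. Together with $f\le Q$, this gives
\begin{equation}\label{eq:gap}
M(\psi)\ge\eta/n\ \text{ if }f(\psi)<Q,\qquad\qquad M(\psi)=0\ \text{ if }f(\psi)=Q.
\end{equation}

The \emph{semi adaptive coverage policy} is Algorithm~\ref{alg}, run until $f(\psi')=Q$, with \eqref{eq:test} replaced by the restricted test\footnote{The ratio printed in Definition~9 of \cite{EKM} is $M(\psi')/\E[M(\Psi)\mid\psi']$. It is never below $1$, so it would never end a batch. Test \eqref{eq:rtest} is the condition that the proof of their Lemma~14 uses.}
\begin{equation}\label{eq:rtest}
\max_{e\in E}\sav(e)\ge(1-\eps)M(\psi').
\end{equation}

\subsection{Performance}

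Under \eqref{eq:rtest}, a batch of $b$ items that starts at $\psi$ has expected gain at least $(1-\eps)\,b\,M(\psi)$. The policy $\pigreedy$, run until it reaches $Q$, has the same property with $b=1$ and $\eps=0$. We can therefore treat the two policies together.

\begin{theorem}\label{thm:cover}
Let $\pi$ be the semi adaptive coverage policy, or let $\pi=\pigreedy$ and $\eps=0$. Then
\[
(1-\eps)\,\cavg(\pi)\le c^*\ln(nQ/\eta)+1 .
\]
\end{theorem}

\begin{proof}
The internal nodes of the decision tree of $\pi$ are the partial realizations at which it starts a batch. List them as $\psi_1,\dots,\psi_L$ in nonincreasing order of $M$, breaking ties in favor of smaller depth. By \eqref{eq:as}, every node comes after its ancestors. For $1\le j\le L+1$, let $\pi_j$ follow $\pi$ until it reaches a node outside $\{\psi_1,\dots,\psi_{j-1}\}$, and let $R_j=Q-\favg(\pi_j)$. Then $R_1\le Q$ and $R_{L+1}=0$.

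Fix $j\le L$. The policy $\pi_j$ stops either at a leaf, where $M=0$, or at some $\psi_i$ with $i\ge j$. Lemma~\ref{lem:opt} thus gives $R_j\le c^*M(\psi_j)$. The policy $\pi_{j+1}$ differs from $\pi_j$ only by the batch at $\psi_j$. If this batch adds $c_j$ to the expected cost, then it adds $R_j-R_{j+1}\ge(1-\eps)c_jM(\psi_j)>0$ to the expected utility. Using also \eqref{eq:gap}, we get
\begin{equation}\label{eq:node}
(1-\eps)\,c_j\ \le\ \frac{R_j-R_{j+1}}{M(\psi_j)}\ \le\ \int_{R_{j+1}}^{R_j}\min\Big\{\frac n\eta,\frac{c^*}{x}\Big\}\,dx .
\end{equation}
Summing over $j$ yields
\[
(1-\eps)\,\cavg(\pi)\le\int_0^{\eta/n}\frac n\eta\,dx+\int_{\eta/n}^Q\frac{c^*}{x}\,dx=1+c^*\ln(nQ/\eta).\qedhere
\]
\end{proof}

This implies the bound $\frac{c^*+1}{1-\eps}\ln(nQ/\eta)+1$ of \cite{EKM} whenever $\eps\le\ln(nQ/\eta)$. In the remaining case we have $n=2$ and $\eps>\ln2$, and their bound exceeds $n$.

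\begin{corollary}
Let $\delta$ be the least positive probability of a realization. Then $\cavg(\pigreedy)\le c^*\ln\frac{Q}{\delta\eta}+1$.
\end{corollary}

\begin{proof}
We may assume $L\ge1$. The last node has $c_L\le1$ and $R_L=\Pr[\psi_L\sub\Phi]\,(Q-f(\psi_L))\ge\delta\eta$. By \eqref{eq:node}, the other nodes cost at most $\int_{\delta\eta}^Q(c^*/x)\,dx$ in total.
\end{proof}

\subsection{Query Complexity}

\begin{theorem}
With probability at least $1-1/n$, the semi adaptive coverage policy reaches $Q$ within $T=r\lceil2\eps^{-1}\ln(n^2Q/\eta)\rceil=O_\eps(\log n\log(nQ/\eta))$ queries.
\end{theorem}

\begin{proof}
Define $M_t$ for this policy as before. Each batch ends with \eqref{eq:rtest} failing, and all marginal benefits vanish once $Q$ is reached. Hence \eqref{eq:round} holds, and so does Lemma~\ref{lem:decay}. Since $M_0\le Q$, we get $\E[M_T]\le\eta/n^2$. By \eqref{eq:gap} and Markov's inequality, the probability of not having reached $Q$ is $\Pr[M_T\ge\eta/n]\le1/n$.
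\end{proof}

\section{Matching the Hardness Bound}\label{sec:tight}

A constant factor approximation for the maximization problem requires $\Omega(\log n)$ rounds in the worst case \cite[Theorem~12]{EKM}. We now match this bound. Let $k\le n$ and let $\pi^*$ be an optimal policy with $k$ selections. The factor $\log k$ arose because $M$ may start near $\favg(\pi^*)$ and has to fall to about $\eps\favg(\pi^*)/k$. We replace $M$ by a quantity that starts at $O(\favg(\pi^*)/k)$ and can still play the role of $M$ in Lemma~\ref{lem:opt}.

Let $\Gamma_i$ be the partial realization of the first $i$ items that $\pigreedy$ would select under $\Phi$. Define
\[
Y=\frac2k\sum_{i=0}^{k-1}M(\Gamma_i),\qquad B(\psi)=\min\big\{M(\psi),\ \E[Y\mid\psi]\big\}.
\]
The value $B(\psi)$ is computed from the posterior and requires no query. The sum in $Y$ has the same expectation as the gain of $k$ greedy steps, so $kB(\emptyset)\le2\favg(\pi^*)$.

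\begin{lemma}\label{lem:B}
If $\Psi$ is the partial realization of the items selected by a policy $\pi$, then $\favg(\pi^*)\le\favg(\pi)+k\,\E[B(\Psi)]$.
\end{lemma}

\begin{proof}
Let $D(\psi)$ be the expected gain of running $\pi^*$ from scratch on top of $\psi$, given $\psi\sub\Phi$. Since $\favg(\pi^*)\le\favg(\pi@\pi^*)=\favg(\pi)+\E[D(\Psi)]$, it suffices to show that $D(\psi)\le kB(\psi)$.

The utility $f(\psi\cup\cdot)$ under the posterior given $\psi$ has marginal benefits $\Delta(e|\psi\cup\cdot)$, so it satisfies \eqref{eq:as}. Apply Lemma~\ref{lem:opt} to this instance twice. The policy that selects nothing gives $D(\psi)\le kM(\psi)$. The policy that selects the items of $\Gamma_k$ in order gives
\[
D(\psi)\le\E\Big[\sum_{i=0}^{k-1}M(\psi\cup\Gamma_i)+kM(\psi\cup\Gamma_k)\ \Big|\ \psi\Big]\le k\,\E[Y\mid\psi],
\]
because $M(\psi\cup\Gamma_k)\le M(\psi\cup\Gamma_i)\le M(\Gamma_i)$ for $i<k$.
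\end{proof}

Let $\sigma$ be Algorithm~\ref{alg} with $B(\Psi)$ in place of $M(\Psi)$ in the test \eqref{eq:test}. Its batches are nonempty because $B\le M$.

\begin{theorem}
For $T=r\lceil2\eps^{-1}\ln(2/\eps)\rceil=O_\eps(\log n)$ we have
\[
\favg(\sigma^T_{[k]})\ge(1-\eps)^2(1-1/\ee)\favg(\pi^*).
\]
\end{theorem}

\begin{proof}
Define $\Psi'_t$, $X_t(e)$ and $M_t$ for $\sigma$, and let $B_t=B(\Psi'_t)$. The sequence $B_t$ is the minimum of a nonincreasing sequence and a martingale, so $\E[B_{t+1}\mid\Psi'_t]\le B_t$. The argument for \eqref{eq:round} now gives
\[
\E[X_{t+1}(e)\mid\Psi'_t]\le(1-\eps)B_t .
\]
In particular, $B_t=0$ forces $X_{t+1}(e)=0$. With the convention $0/0=0$, put
\[
Z=\sum_{e\in E}\ \prod_{s=1}^r\frac{X_s(e)}{B_{s-1}} .
\]
Averaging out the factors from last to first gives $\E[Z]\le n(1-\eps)^r$. By \eqref{eq:product} we have $B_r^{\,r}\le M_r^{\,r}\le(B_0Z)B_1\cdots B_{r-1}$. H\"older's inequality for these $r$ factors yields
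\[
\E[B_r]\le\big(B_0\,\E[Z]\cdot\E[B_1]\cdots\E[B_{r-1}]\big)^{1/r}\le n^{1/r}(1-\eps)B_0\le\ee^{-\eps/2}B_0 .
\]
The same argument applies to rounds $t+1,\dots,t+r$ conditionally on $\Psi'_t$. Iterating, we obtain $k\,\E[B_T]\le\frac\eps2\,kB_0\le\eps\favg(\pi^*)$.

Let $\Psi_i$ be the partial realization of the items selected by $\sigma^T_{[i]}$, and let $F_i=\favg(\sigma^T_{[i]})$. For $i<k$, either $\sigma^T_{[k]}$ makes selection $i+1$, in a state that passes the test, or it has stopped with $\Psi_i=\Psi'_T$. Averaging over these two cases gives
\[
\E[B(\Psi_i)]\le\frac{F_{i+1}-F_i}{1-\eps}+\E[B_T].
\]
By Lemma~\ref{lem:B}, the gaps $g_i=(1-\eps)\favg(\pi^*)-F_i$ therefore satisfy $g_i-g_{i+1}\ge\frac{1-\eps}{k}g_i$. This is the recursion in the proof of Lemma~\ref{lem:perf}, with $(1-\eps)\favg(\pi^*)$ in place of $\favg(\pi^*)$. Solving it with $\ell=k$ proves the theorem.
\end{proof}

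\section{Conclusion}

The round bounds of \cite{EKM} follow from the product inequality \eqref{eq:product}, and their cost bounds follow from sorting the nodes of the decision tree. With a smaller threshold for ending a batch, the same inequality shows that the worst-case number of rounds for maximization is $\Theta(\log n)$ for each fixed small $\eps$. Our upper bound has a factor of order $\eps^{-2}\log(1/\eps)$, and we leave the best dependence on $\eps$ open.

\end{document}
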